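# Hierarchical fixed point problems without error bounds: an inertial shrinking projection algorithm for known finite codimension, and the tractable fixed point sets in ℝ^d

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Xu and Li proved strong convergence of an inertial shrinking projection algorithm for the hierarchical fixed point problem of two nonexpansive mappings $S,T$ with a common fixed point. We replace the equation $x-Sx=0$ at a fixed point of $T$ by orthogonality of $x-Sx$ to $\operatorname{Fix}(T)$. The Hilbert space is separable, and $\operatorname{Fix}(T)$ has nonempty relative interior and known finite codimension. No error bound is assumed. We then determine which shapes of $\operatorname{Fix}(T)$, known up to affine automorphisms, allow one deterministic method to converge strongly on all solvable problems. In $\mathbb R^d$ these are exactly the sets that have an interior point or have no segment in their relative boundary. In separable infinite-dimensional spaces, among closed affine subspaces and bounded sets with nonempty relative interior, they are exactly the singletons, the sets with an interior point and the affine subspaces of finite codimension.

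## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $S,T:C\to C$ be nonexpansive. Write $F=\operatorname{Fix}(T)$ and $A=I-S$. The hierarchical fixed point problem is to

$$\text{find } x\in F\quad\text{such that}\quad \langle Ax,u-x\rangle\ge0,\quad\forall u\in F.\tag{1.1}$$

Its solution set is denoted by $\Psi$. An algorithm may evaluate $S$ and $T$, but may not project onto $F$.

Moudafi and Maingé [12] studied (1.1) by viscosity approximation. Moudafi [11] obtained weak convergence of a Mann iteration under an assumption on the iterates. Takahashi, Takeuchi and Kubota [16] introduced the shrinking projection method for fixed point problems. In 2020, following the hybrid schemes of Dong et al. [6], Tan, Xu and Li [17] combined these ideas with inertia:

$$\begin{cases}w_n=x_n+\delta_n(x_n-x_{n-1}),\\ y_n=(1-\nu_n)w_n+\nu_n(\lambda_nSw_n+(1-\lambda_n)Tw_n),\\ C_{n+1}=\{u\in C_n:\|y_n-u\|\le\|w_n-u\|\},\\ x_{n+1}=P_{C_{n+1}}x_0.\end{cases}$$

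Their Theorem 3.1 gives $x_n\to P_\Omega x_0$ if $\Omega=\Psi\cap\operatorname{Fix}(S)\ne\emptyset$. Since $\Omega=\operatorname{Fix}(S)\cap F$, this covers only problems in which the two levels do not conflict.

For conflicting levels, the usual substitute is a quantitative regularity condition. Marino and Xu [10] and Cortild, Marschner and Staudigl [4] use Hölder error bounds. Recently, Boţ et al. [3] proved weak convergence of averages for general monotone problems under an Attouch–Czarnecki summability condition [1]. Feasible sets with interior points have been treated through separation oracles [13] and Slater points [5]. On the negative side, Zhang et al. [18] ruled out finite complexity bounds for approximating the optimal value of simple bilevel problems by zero-respecting methods.

In this paper we ask what the *shape* of $F$ alone can guarantee, especially when $F$ has empty interior. Put

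$$\Theta=\{x\in F:\langle Ax,u-x\rangle=0,\ \forall u\in F\},\qquad\text{so that}\quad\Omega\subset\Theta\subset\Psi .$$

Every solution in the relative interior of $F$ belongs to $\Theta$. In particular, $\Theta=\Psi$ when $F$ is an affine subspace.

Theorem 3.1 gives strong convergence to $P_\Psi x_0$ when $\Theta\neq\emptyset$, $H$ is separable, and $F$ has nonempty relative interior and known finite codimension. Theorem 4.1 uses neither separability nor the value of the codimension, and covers both the hypothesis of [17] and the case of codimension one. In both theorems, the convergent sequence consists of the iterates that pass an acceptance test. Theorem 5.1 is the classification stated in the abstract. We also show that orthogonality, finiteness of the codimension and knowledge of the codimension are each indispensable for deterministic methods.

## 2. Preliminaries

A *flat* is a closed affine subspace. For a nonempty closed convex set $K$, let $\operatorname{ri}K$ be its interior in its closed affine hull, and let $\operatorname{codim}K=\dim(K-K)^\perp$. We call $K$ *rotund* if $K\setminus\operatorname{ri}K$ contains no nondegenerate segment. Flats, segments, rays and ellipsoids are rotund.

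The metric projection satisfies $\langle P_Kx-x,P_Kx-u\rangle\le0$ for $u\in K$. Every nonexpansive mapping $U$ satisfies

$$\langle (I-U)x-(I-U)y,x-y\rangle\ge\tfrac12\|(I-U)x-(I-U)y\|^2.\tag{2.1}$$

For $v\in C$, put $Q(v)=\{u\in C:\|Tv-u\|\le\|v-u\|\}$. This closed convex set contains $F$, and

$$u\in Q(v)\ \Longrightarrow\ \langle v-Tv,v-u\rangle\ge0\ \text{ and }\ \|u-Tu\|\le2\|u-v\|.\tag{2.2}$$

If $p\in F$, $z\in C$ and $y=p+t(z-p)$ with $0<t\le1$, then (2.1) gives

$$\|y-Ty\|^2\le2t\langle y-Ty,z-p\rangle\le2t\langle z-Tz,z-p\rangle\le2t\|z-p\|\,\|z-Tz\|.\tag{2.3}$$

**Lemma 2.1** (demiclosedness and Minty's lemma; see [2]). *The set $F$ is closed and convex. If $z_k\in C$, $z_k\rightharpoonup z$ and $z_k-Tz_k\to0$, then $z\in F$. Moreover, $\Psi=\{x\in F:\langle Av,x-v\rangle\le0,\ \forall v\in F\}$, so $\Psi$ is closed and convex.*

**Lemma 2.2.** *If $\Psi\ne\emptyset$, then $A$ takes a single value $a$ on $\Psi$, and*

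$$\langle a,x-y\rangle\le\|a\|\operatorname{dist}(y,F),\qquad x\in\Psi,\ y\in H.\tag{2.4}$$

*If $\Theta\ne\emptyset$, then $a\in(F-F)^\perp$. If $\Omega\neq\emptyset$, then $a=0$ and $\Psi=\Omega$.*

*Proof.* Adding (1.1) for two solutions $x,x'$ gives $\langle Ax-Ax',x-x'\rangle\le0$, so $Ax=Ax'$ by (2.1). Inequality (2.4) follows from $\langle a,x-P_Fy\rangle\le0$. The remaining claims follow from $\Omega\subset\Theta\subset\Psi$. □

The next lemma is the principle behind the viscosity shrinking projection method of Kimura and Nakajo [9].

**Lemma 2.3.** *Let $D_n\subset C$ be decreasing closed convex sets with intersection $D\neq\emptyset$, and let $U:C\to C$ be a strict contraction. Then the iteration $x_{n+1}=P_{D_{n+1}}Ux_n$ converges strongly to a point of $D$.*

*Proof.* Fix $y\in H$ and put $p_n=P_{D_n}y$. The numbers $\|p_n-y\|$ increase and are at most $\operatorname{dist}(y,D)$. For $m\ge n$ we have $\|p_m-p_n\|^2\le\|p_m-y\|^2-\|p_n-y\|^2$. Hence $p_n\to P_Dy$. If $\bar x=P_DU\bar x$ and $\lambda<1$ is the contraction constant, it follows that $\|x_{n+1}-\bar x\|\le\lambda\|x_n-\bar x\|+o(1)$. Thus $x_n\to\bar x$. □

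Given $x_0\in C$, we use the Tikhonov regularizations
$$S_kx=\tfrac1kx_0+\left(1-\tfrac1k\right)Sx,\qquad k\ge1.$$

**Lemma 2.4.** *Assume $\Psi\ne\emptyset$ and put $x^*=P_\Psi x_0$. Let $z_k=P_{D_k}S_ku_k$, where $u_k\in C$ and $D_k$ is closed and convex with $F\subset D_k\subset C$. Suppose that $\|z_k-u_k\|\le k^{-2}$ and $z_k-Tz_k\to0$. Then $z_k\to x^*$ in each of the following cases:*

*(i) $k\langle a,x^*-z_k\rangle\le\eta_k(1+\|z_k-x^*\|)^2$ for some $0\le\eta_k\to0$;*

*(ii) $\dim H<\infty$ and $\Psi=\{x^*\}$.*

*Proof.* Let $v\in F$. The projection inequality gives $\langle z_k-S_kz_k,z_k-v\rangle\le k^{-2}\|z_k-v\|$. Multiplying by $k$ and using the monotonicity of $A$, we obtain

$$\|z_k-v\|^2+(k-1)\langle Av,z_k-v\rangle\le\langle x_0-v,z_k-v\rangle+k^{-1}\|z_k-v\|.\tag{2.5}$$

Therefore $(k-1)\langle Av,z_k-v\rangle\le(1+\|x_0-v\|)^2/4$, and

$$\limsup_k\langle Av,z_k-v\rangle\le0.\tag{2.6}$$

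By Lemma 2.1, all weak cluster points of $\{z_k\}$ lie in $\Psi$. Put $s_k=\|z_k-x^*\|$.

In case (i), (2.5) with $v=x^*$ gives
$$s_k^2\le\langle x_0-x^*,z_k-x^*\rangle+s_k/k+\eta_k(1+s_k)^2.$$
So $\{z_k\}$ is bounded. Since $x^*=P_\Psi x_0$, the inner product has nonpositive upper limit. Hence $s_k\to0$.

In case (ii), consider the bounded sequence $\hat z_k=x^*+(z_k-x^*)/(1+s_k)$. By (2.3), $\hat z_k-T\hat z_k\to0$. Since $\langle Av,x^*-v\rangle\le0$, (2.6) also holds for $\hat z_k$. Its only cluster point is therefore $x^*$. Thus $s_k/(1+s_k)\to0$. □

## 3. The inertial shrinking projection algorithm with a flatness test

For a closed convex set $D$, a point $z\in D$ and an integer $0\le c\le\dim H$, define

$$\theta_c(D,z)=\inf_{\dim W=c}\ \sup\{\|P_W(u-z)\|:u\in D,\ \|u-z\|\le1\},$$

where $W$ ranges over linear subspaces of $H$. This number is small when $D$ is thin in $c$ directions near $z$.

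**Theorem 3.1.** *Let $H$ be separable and let $S,T:C\to C$ be nonexpansive, with $\operatorname{ri}F\ne\emptyset$ and $\operatorname{codim}F=c<\infty$. Assume that*

*(a) $\Theta\neq\emptyset$, or*

*(b) $\dim H<\infty$ and $\Psi$ is a singleton.*

*Let $\{\delta_n\}\subset\mathbb R$ be bounded, and let $\{\xi_n\}\subset C$ have every point of $C$ as a strong cluster point. Take $x_{-1},x_0\in C$, $C_0=C$ and $k=1$. For $n\ge0$ compute*

$$\begin{cases}w_n=P_C(x_n+\delta_n(x_n-x_{n-1})),\\ C_{n+1}=C_n\cap Q(w_n)\cap Q(\xi_n),\\ x_{n+1}=P_{C_{n+1}}S_kx_n.\end{cases}\tag{3.1}$$

*Whenever*

$$\|x_{n+1}-x_n\|+\|x_{n+1}-w_n\|+\theta_c(C_{n+1},x_{n+1})<k^{-2},\tag{3.2}$$

*put $z_k=x_{n+1}$ and increase $k$ by one. Then every $z_k$ is produced after finitely many iterations, and $\{z_k\}$ converges strongly to $x^*=P_\Psi x_0$.*

*Proof.* Put $V=(F-F)^\perp$, so that $\dim V=c$.

**Step 1.** We show that $\bigcap_nC_n=F$. Each $C_n$ is closed and convex and contains $F$, so (3.1) is well defined. If $u\in\bigcap_nC_n$ and $\xi_{n_j}\to u$, then (2.2) gives $\|u-Tu\|\le2\|u-\xi_{n_j}\|\to0$.

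**Step 2.** We show that $k$ increases infinitely often. Otherwise, Lemma 2.3 gives $x_n\to\bar x\in F$, and then $w_n\to\bar x$. Choose any $u_n\in C_n$ with $\|u_n-x_n\|\le1$. By Step 1, all weak cluster points of $\{u_n\}$ lie in $F$. As $P_V$ has finite rank, $P_V(u_n-x_n)\to0$. Taking $W=V$, we conclude that $\theta_c(C_n,x_n)\to0$. Thus (3.2) eventually holds, a contradiction.

By (3.2) and (2.2), $\{z_k\}$ satisfies the general hypotheses of Lemma 2.4. This settles case (b).

**Step 3.** We estimate the distance from $z_k$ to the affine hull of $F$. Fix $p\in F$ and $r\in(0,1]$ such that $p+y\in F$ whenever $y\in V^\perp$ and $\|y\|\le r$. Write $z=z_k=x_{n+1}$, $\rho=k^{-2}$ and $M=1+\|z-p\|$.

By (3.2) and convexity, there is a $c$-dimensional subspace $W$ such that
$$\|P_W(u-z)\|\le\rho\max\{1,\|u-z\|\},\qquad\forall u\in C_{n+1}.$$
Apply this to $u=p$, and to $u=p\pm ry$ for unit vectors $y\in V^\perp$. We get

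$$\|P_W(z-p)\|\le\rho M,\qquad\|P_WP_{V^\perp}\|\le\beta:=\rho M/r.\tag{3.3}$$

We claim that

$$\|P_W\zeta\|\ge(1-\beta)\|\zeta\|,\qquad\forall\zeta\in V.\tag{3.4}$$

We may assume $\beta<1$. Taking adjoints in (3.3) gives $\|P_{V^\perp}P_W\|\le\beta$. Hence $\|P_Vw\|\ge(1-\beta)\|w\|$ for $w\in W$. Since $\dim W=\dim V<\infty$, the map $P_V:W\to V$ is invertible, and its inverse has norm at most $(1-\beta)^{-1}$. The same holds for its adjoint $P_W:V\to W$. This proves (3.4).

Now take $\zeta=P_V(z-p)$. By (3.3), $\|P_W\zeta\|\le\rho M+\beta M$. Since $\|\zeta\|\le M$, (3.4) yields

$$\|P_V(z-p)\|\le\rho M+2\beta M\le3\rho M^2/r.\tag{3.5}$$

**Step 4.** We finish case (a). By Lemma 2.2, $a\in V$. Also $P_V(x^*-p)=0$ and $M\le(1+\|p-x^*\|)(1+\|z_k-x^*\|)$. Hence (3.5) gives
$$k\langle a,x^*-z_k\rangle\le\frac{3\|a\|(1+\|p-x^*\|)^2}{rk}\,(1+\|z_k-x^*\|)^2,$$
and Lemma 2.4(i) applies. □

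**Corollary 3.2.** *Assume $\Psi\ne\emptyset$. Algorithm (3.1)–(3.2) with $c=\operatorname{codim}F$ gives $z_k\to P_\Psi x_0$ if $H$ is separable and $F$ is a flat of finite codimension, or if $\dim H<\infty$ and $F$ is rotund.*

*Proof.* For a flat, $\Theta=\Psi$. In the second case, either $\Psi$ is a singleton or it contains a segment. Such a segment meets $\operatorname{ri}F$, so $\Theta\ne\emptyset$. □

**Remark 3.3.** (i) The integer $c$ is the only prior information about $F$ that the algorithm uses. The affine hull, the point $p$ and the radius $r$ are unknown to it. Detecting an affine hull from a thin outer approximation is an idea familiar from the ellipsoid method for rational polyhedra [8].

(ii) If one runs the algorithm with $c=0$ and $\xi_n=x_0$, the flatness term vanishes. Lemmas 2.2–2.4 then give $z_k\to P_\Omega x_0$ in every Hilbert space, under the hypothesis $\Omega\ne\emptyset$ of [17] alone.

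(iii) Computing $\theta_c$ requires no evaluation of $S$ or $T$, but it may be expensive. We make no claim of numerical efficiency.

**Example 3.4.** Let $H=\ell^2$, $c\ge1$ and $F=\{x:x_1=\dots=x_c=0\}$. Put $F_j=\{x:\operatorname{dist}(x,F)\le1/j\}$ and $T=\sum_{j\ge1}2^{-j}P_{F_j}$. Let $S$ be the projection onto $\{x:x_1\ge1,\ x_{c+1}\ge0\}$. With $d=\operatorname{dist}(x,F)>0$,
$$0<\|x-Tx\|=\sum_j2^{-j}(d-1/j)_+\le 2d\,2^{-1/d}.$$
So $\operatorname{Fix}(T)=F$ has no interior point, no Hölder error bound holds, and $\Omega=\emptyset$. Theorem 3.1 applies because $\Theta=\Psi=\{x\in F:x_{c+1}\ge0\}$.

The condition of [3] would require summability of
$$\sup_y\{\varepsilon_k\langle e_1,y-x^*\rangle-\langle y-Ty,y-x^*\rangle\}$$
for $\varepsilon_k$ of order $k^{-\delta}$, $0<\delta\le1$. The choice $y=x^*+e_1/\log_2(1/\varepsilon_k)$ bounds this term below by $\varepsilon_k/(2\log_2(1/\varepsilon_k))$ for large $k$. Hence that condition fails for every such $\delta$.

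## 4. The inertial shrinking projection algorithm without a flatness test

In codimension at most one, the test can be replaced by short normalized steps. Their analysis adapts the classical perceptron argument.

**Theorem 4.1.** *Let $H$ be any real Hilbert space and let $S,T:C\to C$ be nonexpansive with $\Psi\ne\emptyset$. Take $x_{-1},x_0\in C$ and put $x^*=P_\Psi x_0$. Assume one of the following:*

*(a) $\Omega\ne\emptyset$;*

*(b) $F$ has an interior point;*

*(c) $\operatorname{codim}F=1$, $\operatorname{ri}F\ne\emptyset$ and $\Theta\ne\emptyset$;*

*(d) for some $\kappa,\alpha>0$, $\operatorname{dist}(y,F)\le\kappa\|y-Ty\|^\alpha$ for all $y\in C$ near $x^*$.*

*Let $\{\delta_n\}\subset\mathbb R$ be bounded, $C_0=C$ and $k=1$. For $n\ge0$ compute*

$$\begin{cases}v_0=w_n=P_C(x_n+\delta_n(x_n-x_{n-1})),\\ v_{j+1}=P_C(v_j-k^{-4}g_j),\quad0\le j<k^4,\\ C_{n+1}=C_n\cap\bigcap_{0\le j<k^4}Q(v_j),\\ x_{n+1}=P_{C_{n+1}}S_kx_n,\end{cases}\tag{4.1}$$

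*where $g_j=(v_j-Tv_j)/\|v_j-Tv_j\|$, and $g_j=0$ if $Tv_j=v_j$. Whenever $\|x_{n+1}-x_n\|+\|x_{n+1}-w_n\|\le3^{-k}$, put $z_k=x_{n+1}$ and increase $k$ by one. Then every $z_k$ is produced after finitely many iterations, and $z_k\to x^*$ strongly.*

*Proof.* **Step 1.** We reduce the claim to Lemma 2.4(i). We have $F\subset C_n$. If $k$ were eventually constant, $x_n$ and $w_n$ would have a common limit by Lemma 2.3, and the test would be passed. So all $z_k$ exist. By (2.2), $\|z_k-Tz_k\|\le2\cdot3^{-k}$. As $3^{-k}\le k^{-2}$, it remains to verify Lemma 2.4(i). In case (a) this is trivial, since $a=0$.

**Step 2.** Fix $p\in F$ and write $z=z_k$, $\rho=k^{-2}$, $M=1+\|z-p\|$. We show that either $\operatorname{dist}(z,F)\le2\rho$, or some unit vector $g$ satisfies

$$\sup_{u\in F}\langle g,u-p\rangle\le4\rho M,\qquad|\langle g,z-p\rangle|\le4\rho M.\tag{4.2}$$

Consider the iteration that produced $z$. For $q\in C_{n+1}$ we have $\langle g_j,v_j-q\rangle\ge0$ by (2.2), and

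$$\|v_{j+1}-q\|^2\le\|v_j-q\|^2-2\rho^2\langle g_j,v_j-q\rangle+\rho^4.\tag{4.3}$$

There are $\rho^{-2}$ steps and $\|v_0-z\|\le\rho$. Taking $q=z$ gives $\|v_j-z\|\le\sqrt2\rho$. If some $g_j=0$, the first alternative holds.

Otherwise take $q=z+(\rho/M)(p-z)$, so that $\|v_0-q\|\le2\rho$. Summing (4.3), we find $j$ with $\langle g_j,v_j-q\rangle\le\frac52\rho^2$. Since $\langle g_j,v_j-z\rangle\ge0$, this implies
$$0\le\langle g_j,v_j-p\rangle\le\tfrac52\rho M.$$
Now (4.2) holds with $g=g_j$, because $\langle g_j,u-v_j\rangle\le0$ on $F$ and $\|v_j-z\|\le\sqrt2\rho$.

**Step 3.** We treat (b) and (c). Let $p$ be the center of a relative ball of radius $r\le1$ in $F$. As in Step 4 of Theorem 3.1, it suffices to prove
$$\langle a,x^*-z\rangle\le12\|a\|\rho M^2/r.$$
If $\operatorname{dist}(z,F)\le2\rho$, this follows from (2.4). So assume (4.2).

In case (b), (4.2) gives $r\le4\rho M$. By (2.4), $\langle a,x^*-z\rangle\le\|a\|M\le4\|a\|\rho M^2/r$.

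In case (c), let the unit vector $e$ span $(F-F)^\perp$, and write $g=\gamma e+g'$ with $g'\perp e$. By (4.2), $r\|g'\|\le4\rho M$. Since $1\le|\gamma|+\|g'\|$,
$$|\langle e,z-p\rangle|\le|\langle g,z-p\rangle|+2\|g'\|M\le12\rho M^2/r.$$
As $a$ is a multiple of $e$ and $\langle e,x^*-p\rangle=0$, the required bound follows.

**Step 4.** We treat (d). Let the error bound hold within distance $r\le1$ of $x^*$. Put $t=r/(1+\|z_k-x^*\|)$ and $y=x^*+t(z_k-x^*)$. By (2.3), $\|y-Ty\|^2\le4\cdot3^{-k}$. By (2.4),
$$\langle a,x^*-z_k\rangle=t^{-1}\langle a,x^*-y\rangle\le r^{-1}\|a\|\kappa\,(4\cdot3^{-k})^{\alpha/2}(1+\|z_k-x^*\|).$$
Thus Lemma 2.4(i) applies. □

**Remark 4.2.** Algorithm (4.1) need not be told which case holds. Case (a) is the hypothesis of [17], with the same limit $P_\Omega x_0$. Case (d) is the familiar error bound regime (compare [10]); we include it to show that the same algorithm covers it.

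## 5. The tractable fixed point sets

In this section $H$ is separable and $C=H$. A *method* repeatedly chooses a point, receives the exact values of $S$ and $T$ there, and outputs an approximation. Its choices are arbitrary deterministic functions of the values already received. Algorithms (3.1) and (4.1) are methods if they output the latest accepted point, and $x_0$ before the first acceptance.

For a nonempty closed convex set $K$, let $\mathcal P(K)$ consist of all nonexpansive pairs $(S,T)$ such that $\Psi\ne\emptyset$ and $\operatorname{Fix}(T)$ is the image of $K$ under a continuous affine bijection of $H$.

We call $K$ *tractable* if, for every $x_0$, some method converges strongly to $P_\Psi x_0$ on all of $\mathcal P(K)$. We call $K$ *intractable* if no method converges even weakly to some solution on all of $\mathcal P(K)$.

**Theorem 5.1.**

*(1) Let $\dim H<\infty$. Then $K$ is tractable if it has an interior point or is rotund. Otherwise it is intractable.*

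*(2) Let $\dim H=\infty$, and let $K$ be a flat or a bounded set with $\operatorname{ri}K\ne\emptyset$. Then $K$ is tractable if it is a singleton, has an interior point, or is a flat of finite codimension. Otherwise it is intractable.*

We first prove two lemmas. The first builds a resisting oracle in the sense of Nemirovsky and Yudin [14]. A related principle, that a nonexpansive mapping may reveal its fixed point set only from outside, appears in Neumann's work on computability [15]. Write $\sigma_L(g)=\sup_{x\in L}\langle g,x\rangle$, and let $\operatorname{Sol}(L)$ be the solution set of (1.1) with $L$ in place of $F$.

**Lemma 5.2.** *Let $S:H\to H$ be nonexpansive, let $e_0,e_1$ be unit vectors, and let $\{g_i\}\subset H$. Let $\mathcal L$ be a family of nonempty closed convex subsets of $e_0^\perp$, with nonempty subfamilies $\mathcal L_1,\mathcal L_2,\dots$. Assume the following.*

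*(L1) For $L\in\mathcal L$, all $\sigma_L(g_i)$ are finite and $L=\{x:\langle g_i,x\rangle\le\sigma_L(g_i),\ \forall i\}$.*

*(L2) Each $L\in\mathcal L_k$ is assigned a sequence of successors $L^j\in\mathcal L_{k+1}$ with $\limsup_j\sigma_{L^j}(g_i)\le\sigma_L(g_i)$ for all $i$.*

*(L3) For each infinite chain of successors $L_k\in\mathcal L_k$, there is $L\in\mathcal L$ with $\sigma_{L_k}(g_i)\to\sigma_L(g_i)$ for all $i$.*

*(L4) For $L\in\mathcal L$ and $b\in[0,1]$, the set $\operatorname{Sol}(L+be_0)$ is nonempty, and it lies in $U_k$ if $L\in\mathcal L_k$. Here either $U_k=\{x:(-1)^k\langle x,e_1\rangle>\frac12\}$ for all $k$, or $U_k=\{x:\|x\|>k\}$ for all $k$.*

*Then, for every method, there are $L\in\mathcal L$, $b\in[0,1]$ and a firmly nonexpansive $T$ with $\operatorname{Fix}(T)=L+be_0$ such that the outputs do not converge weakly to a solution.*

*Proof.* **Step 1.** We construct the answers. We maintain a level $k$, a set $L\in\mathcal L_k$ and bounds $\beta_i>\sigma_L(g_i)$. Initially $k=1$, $L\in\mathcal L_1$ is arbitrary, $\beta_i=\infty$, $I_0=[0,1]$ and $f_0=0$.

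At the $n$th query $x_n$, replace $\beta_i$ by $\min\{\beta_i,\sigma_L(g_i)+1/n\}$ for $i\le n$. Choose a nondegenerate closed interval $I_n\subset I_{n-1}$ of length at most $1/n$ that omits $\langle x_n,e_0\rangle$. Put
$$G_n=\{x\in e_0^\perp:\langle g_i,x\rangle\le\beta_i,\ \forall i\}+I_ne_0.$$
These nonempty closed convex sets decrease, and $x_n\notin G_n$. Define
$$f_n=\max\{f_{n-1},\ \mu_n\operatorname{dist}(\cdot,G_n)^2\},\qquad y_n=\operatorname{prox}_{f_n}x_n,$$
where $\mu_n\in(0,1]$ is so small that $\mu_n\operatorname{dist}(y_i,G_n)^2\le f_i(y_i)$ for all $i<n$.

This choice is always possible because $f_n(y_n)>0$ at every step. Indeed, if $f_n(y_n)=0$, then $y_n\in G_n$ and
$$0\le f_n\le\operatorname{dist}(\cdot,G_n)^2\le\|\cdot-y_n\|^2.$$
Hence $x_n-y_n\in\partial f_n(y_n)=\{0\}$, contrary to $x_n\notin G_n$.

Return $Sx_n$ and $y_n$. If the resulting output lies in $U_k$, increase $k$ by one and replace $L$ by a successor $L'$ with $\sigma_{L'}(g_i)<\beta_i$ for $i\le n$. Such a successor exists by (L2).

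**Step 2.** We show that the answers come from one mapping. Let $L_*$ be the final set if the level stabilizes, and the limit in (L3) otherwise. Each $\beta_i$ decreases to $\sigma_{L_*}(g_i)$. By (L1), $G:=\bigcap G_n=L_*+be_0$, where $\{b\}=\bigcap I_n$.

The function $f=\sup_nf_n$ is convex and lower semicontinuous, satisfies $0\le f\le\operatorname{dist}(\cdot,G)^2$, and vanishes exactly on $G$. So $T=\operatorname{prox}_f$ is firmly nonexpansive with $\operatorname{Fix}(T)=G$. Since $f\ge f_n$ and $f(y_n)=f_n(y_n)$, we have $Tx_n=y_n$. Thus we have described the actual run of the method on $(S,T)$.

**Step 3.** We show that this run fails. If the level stabilizes at $k$, the outputs eventually avoid the weakly open set $U_k\supset\Psi$. Otherwise a subsequence of outputs visits $U_1,U_2,\dots$ in turn, which excludes weak convergence. □

Condition (L1) holds for bounded sets if $\{g_i\}$ is dense in $H$. It also holds for all sets $\lambda K+q$ with $\lambda>0$ if $g_i=\xi_i-P_K\xi_i$, where $\{\xi_i\}$ is dense in $H$. We use these two choices below.

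**Lemma 5.3.** *Let $e_0,e_1$ be orthonormal and orthogonal to a closed subspace $Z$. Let $Y_k\subset Z$ be nonempty sets with $\operatorname{dist}(Y_k,Y_l)\ge2^{-k-1}$ for $1\le k<l$. There is a nonexpansive $S:H\to H$ with the following property. Suppose that $y\in Z$, $b\in\mathbb R$, and $L$ is a closed convex set such that*
$$y+[-2e_1,2e_1]\subset L\subset\{u:\langle y,u-y\rangle\ge0\}.$$
*Then $\operatorname{Sol}(L+be_0)$ contains a point $x$ with $Ax=y$. If $y\in Y_k$, then every $u\in\operatorname{Sol}(L+be_0)$ satisfies $(-1)^k\langle u,e_1\rangle\ge1$.*

*Proof.* Put $\gamma_k=4^{-k-3}$ and define $\varphi((-1)^k,y)=(-1)^k(1+\gamma_k)$ for $y\in Y_k$. Consider two such arguments at levels $k<l$, and let $\Delta\in\{0,2\}$ be the distance between their first coordinates. The squared difference of the values is at most
$$(\Delta+2\gamma_k)^2\le\Delta^2+12\gamma_k\le\Delta^2+4^{-k-1}.$$
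So $\varphi$ is 1-Lipschitz. By McShane's extension theorem and truncation, it extends to a 1-Lipschitz function $\varphi:\mathbb R\times Z\to[-2,2]$. Define the nonexpansive mapping
$$S(se_1+y+w)=\varphi(s,y)e_1+w,\qquad y\in Z,\quad w\perp Z+\mathbb Re_1.$$

The function $\varphi(\cdot,y)$ has a fixed point $s\in[-2,2]$. Then $x=se_1+y+be_0$ satisfies $Ax=y$ and is a solution.

If $y\in Y_k$, the point $q=(-1)^ke_1+y+be_0$ lies in $L+be_0$, and $Aq=y-(-1)^k\gamma_ke_1$. For every solution $u$, monotonicity gives $\langle Aq,u-q\rangle\le0$. That is,
$$\gamma_k\big((-1)^k\langle u,e_1\rangle-1\big)\ge\langle y,u-y\rangle\ge0.\qquad\square$$

*Proof of Theorem 5.1.* **Step 1.** We prove the positive statements. Sets with an interior point are covered by Theorem 4.1(b). Flats of finite codimension, and rotund sets in finite dimension, are covered by Corollary 3.2. For a singleton, apply Theorem 4.1(a) with $S$ replaced by $I$.

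**Step 2.** We show that $K$ is intractable if $\operatorname{codim}K\ge1$, $\operatorname{ri}K\neq\emptyset$ and $K$ is not rotund.

Place the origin at the midpoint of a segment in $K\setminus\operatorname{ri}K$, with unit direction $e_1$. Let $X$ be the closed span of $K$, and take a unit vector $e_0\perp X$. By the support theorem in $X$, there is a unit vector $e_2\in X$ with $\langle e_2,\cdot\rangle\ge0$ on $K$. Then $e_2\perp e_1$, and $\langle e_2,p\rangle>0$ for some $p\in K$. Apply the linear automorphism that fixes $e_2^\perp$ pointwise and sends $p$ to $e_2$, and then stretch along $e_1$. We may thus assume
$$[-4e_1,4e_1]\cup\{e_2\}\subset K\subset\{u\in e_0^\perp:\langle u,e_2\rangle\ge0\}.$$

Let $\mathcal L$ consist of the sets $K_t=(1-t)K+te_2$, $0\le t\le\frac12$, which decrease in $t$. Put $t_k=\frac12-2^{-k}$ and $\mathcal L_k=\{K_{t_k}\}$. Conditions (L1)–(L3) hold with constant successor sequences. Lemma 5.3, with $Z=\mathbb Re_2$, $Y_k=\{t_ke_2\}$ and $y=te_2$, gives (L4). So Lemma 5.2 applies.

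**Step 3.** We show that every $K$ of infinite codimension with more than one point is intractable.

We may assume $[-2e_1,2e_1]\subset K$ for a unit vector $e_1$. Choose orthonormal vectors $e_0,m_1,m_2,\dots$ orthogonal to $K$. Let $Z$ be the closed span of the $m_j$, and put
$$Y_k=\Big\{\sum_{i=1}^k2^{-i}m_{j_i}:j_1<\dots<j_k\Big\}.$$
For $l>k$, a point of $Y_l$ has $k+1$ coordinates that are at least $2^{-k-1}$, while a point of $Y_k$ has only $k$ nonzero coordinates. So $\operatorname{dist}(Y_k,Y_l)\ge2^{-k-1}$.

Let $\mathcal L=\{K+y:y\in Z\}$ and $\mathcal L_k=\{K+y:y\in Y_k\}$. The successors of $K+y\in\mathcal L_k$ are the sets $K+y+2^{-k-1}m_j$ with $j>j_k$. Condition (L2) holds because $m_j\rightharpoonup0$. Condition (L3) holds because the translations converge in norm along each chain. Lemma 5.3 gives (L4), and Lemma 5.2 applies.

**Step 4.** We show that $K$ is intractable if it is bounded and infinite-dimensional, with $\operatorname{ri}K\ne\emptyset$ and $\operatorname{codim}K\ge1$.

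By Step 2, we may assume that $K$ is rotund. After a translation, $K$ contains the closed ball of some radius $r>0$ about $0$ in its closed span $X$. Take unit vectors $e_0\perp X$ and $a\in X$, and put $Sx=x-a$. Solutions are then the minimizers of $\langle a,\cdot\rangle$. On $K$ there is exactly one minimizer $u$. Let $\{g_i\}$ be dense in $H$.

Fix $j\ge1$, and put $\varepsilon=1/j$ and $E=\operatorname{span}\{a,P_Xg_1,\dots,P_Xg_j\}$. We claim that there is a self-adjoint positive semidefinite operator $R$ of finite rank on $X$ such that
$$R|_E=I,\qquad RK\subset(1+\varepsilon)K.$$
This is a nonsymmetric form of Grothendieck's metric approximation theorem [7], and a standard convexity argument proves it.

Let $P_n\to I$ strongly be finite-rank orthogonal projections on $X$ whose ranges contain $E$. Let $K^\circ=\{y\in X:\sigma_K(y)\le1\}$. The set $K\times K^\circ$ is weakly compact. On it, the functions $(\langle P_nx,y\rangle-1)_+$ are weakly continuous, uniformly bounded and tend to $0$ pointwise. By dominated convergence, they tend to $0$ weakly in the space of continuous functions. By Mazur's lemma, some convex combination of them is at most $\varepsilon$. The same combination $R$ of the $P_n$ satisfies $\langle Rx,y\rangle\le1+\varepsilon$ on $K\times K^\circ$. The bipolar theorem proves the claim.

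Choose a unit vector $v\in\ker R\subset E^\perp$ and a number $0<\tau<\min\{\varepsilon,\varepsilon r/j\}$. The operator $\Gamma=R+\tau I$ is invertible on $X$; extend it by the identity on $X^\perp$. Put
$$K_j=\Gamma^{-1}\big((1+3\varepsilon)K\pm\varepsilon rv\big).$$
For either sign, $K\subset K_j$, since $\Gamma K\subset(1+2\varepsilon)K$ and $\mp rv\in K$.

For $g\in E$ we have $\langle g,\Gamma^{-1}x\rangle=\langle g,x\rangle/(1+\tau)$. Hence
$$\sigma_{K_j}(g_i)=\frac{1+3\varepsilon}{1+\tau}\,\sigma_K(g_i),\qquad i\le j,$$
and the unique minimizer of $\langle a,\cdot\rangle$ on $K_j$ is $(1+3\varepsilon)\Gamma^{-1}u\pm(\varepsilon r/\tau)v$. Choose the sign so that this point has norm greater than $j$.

Let $\mathcal L=\{K,K_1,K_2,\dots\}$ and $\mathcal L_k=\{K_j:j\ge k\}$. Every set at level $k$ has the successors $K_{k+1},K_{k+2},\dots$. As $j\to\infty$, we have $\sigma_{K_j}(g_i)\to\sigma_K(g_i)\le\sigma_{K_l}(g_i)$ for all $i,l$. So (L1)–(L4) hold with $U_k=\{x:\|x\|>k\}$.

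Step 2 gives the negative part of (1). Steps 3 and 4 give the negative part of (2). □

**Example 5.4** (the codimension must be known). Let $H=\mathbb R^4=\mathbb Re_0\oplus\mathbb Re_1\oplus Z$ be an orthogonal decomposition, and fix a unit vector $y_\infty\in Z$. On the circle in $Z$ with diameter $[0,y_\infty]$, choose $y_j$ with $\|y_j-y_\infty\|=2^{-j}$. Then $y_j\perp y_\infty-y_j$. Let $\mathcal L$ consist of the sets
$$K_j=[-2e_1,2e_1]+[y_j,y_\infty],\qquad1\le j\le\infty.$$
Apply Lemma 5.3 with $Y_j=\{y_j\}$. For the resulting $S$, the problem on each $K_j+be_0$ has $\Theta\ne\emptyset$.

Put $\mathcal L_k=\{K_j:k\le j<\infty,\ j-k\text{ even}\}$, with the members of $\mathcal L_{k+1}$ as successors. Since $K_\infty\subset K_j$ and $K_j\to K_\infty$ in Hausdorff distance, Lemma 5.2 applies. Thus no single method solves all problems in $\mathbb R^4$ with $\Theta\ne\emptyset$ and $\operatorname{codim}F\in\{2,3\}$, although Theorem 3.1 handles each codimension separately.

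**Remark 5.5.** Step 2 shows that $\Theta\ne\emptyset$ cannot be weakened to $\Psi\ne\emptyset$ in Theorem 3.1, even for $c=1$. All problems in Step 3 satisfy $\Theta\ne\emptyset$, so finiteness of the codimension cannot be dropped, even for flats. In each construction $S$ is fixed in advance and $T$ is firmly nonexpansive.

## 6. Conclusion

In a separable Hilbert space, the common fixed point assumption of [17] can be replaced by an orthogonality condition, with no error bound, when $\operatorname{Fix}(T)$ has nonempty relative interior and known finite codimension. For deterministic methods, the classification of tractable fixed point sets is complete in finite dimension. In infinite dimension it leaves open two kinds of sets of finite codimension: those with empty relative interior, and unbounded rotund sets that have no interior point and are not flats.
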